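# Optimizing for the Future in Polynomial Time When Only Performance Is Smooth

Claude

*Autonomous unpublished manuscript*

## Abstract

Regret guarantees for non-stationary reinforcement learning usually require the transition and reward functions to change slowly. Forecasting methods such as Prognosticator start from a weaker premise, namely that the *performance* of each policy follows a smooth curve. They use importance sampling, whose variance can be exponential in the horizon, and they come without a regret bound. We show that in tabular MDPs the weaker premise is enough for efficient learning at the optimal rate. Suppose performance curves are $\beta$-Hölder with constant $L$. Our polynomial-time algorithm, Augur, has regret $\sqrt K+L^{1/(2\beta+1)}K^{(\beta+1)/(2\beta+1)}$ over $K$ episodes, up to a fixed polynomial in the size of the MDP and $\log K$. It knows neither $\beta$ nor $L$, it tolerates jumps, and the dynamics may change completely in every episode. The main tool is a procedure that uses $N$ episodes to compute polynomially many features whose span approximates the performance of all policies to accuracy about $1/N$, although performance itself can only be estimated to accuracy $1/\sqrt N$.

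## 1. Introduction

An agent deployed for a long time rarely faces the same Markov decision process (MDP) twice. Existing theory handles this by assuming that each MDP resembles the previous one, parameter by parameter.

That assumption can fail even when nothing important has changed. For example, a tutoring system may route students through intermediate screens that are rearranged daily, while the success rate of each teaching strategy drifts only over months. Chandak et al. (2020) proposed to ignore the dynamics and forecast each policy's performance directly. Their method, Prognosticator, regresses importance sampling estimates on time. They report that variance and the tuning of exploration are its main difficulties, and they do not bound its regret. This leaves a basic question: *is smooth performance, with no other assumption on how the environment changes, enough to learn efficiently?*

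We answer yes for tabular MDPs. Suppose the $K$ episodes can be divided into $B$ intervals on which performance curves are close to low-degree polynomials. We give a polynomial-time algorithm with regret $\sqrt{BK}$, up to polynomial factors, that does not know $B$ or the intervals (Theorem 2).

**Advantages:** (a) No separate condition is placed on the transitions or rewards. (b) Regret and running time are polynomial in the numbers of states and actions and in the horizon, and no optimization oracle is used. (c) The dependence on $K$ is optimal up to logarithms at every order of smoothness. (d) No exploration rate or window length has to be tuned. (e) Changes that shift all policies equally are free, however abrupt they are.

**Limitations:** The state set must be finite, the non-stationarity must be exogenous, and the condition must hold for every policy. The polynomial factors have large degree. The contribution is theoretical, and we report no experiments.

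## 2. Notation

There are $S$ states and $A\ge2$ actions. The time step is part of the state, so the states form $H\le S$ layers. We write $t<s$ if state $t$ lies in an earlier layer than $s$. An MDP $M$ has a start distribution on the first layer, transitions from each layer to the next, and rewards in $[0,1/H]$.

Let $\Pi$ be the set of deterministic Markov policies. For $\pi\in\Pi$, let $J_M(\pi)\in[0,1]$ be its expected return, $d_M^\pi(s)$ its probability of visiting $s$, and $Q_M^\pi$ its action-value function. We omit $M$ when it is clear. For any reward function, the performance difference identity (Kakade and Langford, 2002) states that

$$J(\pi)-J(\sigma)=\sum_t d^\pi(t)\big[Q^\sigma(t,\pi(t))-Q^\sigma(t,\sigma(t))\big].\tag{1}$$

The policy $\langle\rho,t,a,\sigma\rangle$ follows $\rho$ in the layers before that of $t$, plays $a$ at $t$, and follows $\sigma$ elsewhere. A *product class* is a set $\Pi'=\prod_s\mathcal A'(s)$, where each $\mathcal A'(s)$ is a nonempty set of actions. Two MDPs are *$\delta$-close* if, for all $\pi,\pi'$, their values of $J(\pi)-J(\pi')$ differ by at most $\delta$.

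We write $\mathrm{poly}$ for a polynomial of absolute degree in $S$, $A$, $\log K$, and the number $D$ of basis functions. Running time counts arithmetic operations.

## 3. Problem Statement

A sequence of MDPs $M_1,\dots,M_K$ is fixed in advance and hidden from the agent. In episode $k$ the agent chooses $\pi_k$ and observes one trajectory of $M_k$. Write $J_k=J_{M_k}$ and $J_k^*=\max_\pi J_k(\pi)$.

Call an interval $I$ of episodes *regular* if for all $\pi,\pi'\in\Pi$ there is a polynomial $q$ of degree less than $D$ with

$$|J_k(\pi)-J_k(\pi')-q(k)|\le|I|^{-1/2}\qquad\text{for all }k\in I.$$

Subintervals of regular intervals are regular, and so are single episodes. Let $B$ be the least number of regular intervals that partition $\{1,\dots,K\}$.

**Problem Statement.** Without knowing $B$, and in polynomial time, minimize the lifelong regret

$$\mathrm{Reg}=\sum_{k=1}^K\big(J_k^*-J_k(\pi_k)\big).$$

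## 4. Related Work

The closest work is that of Chandak et al. (2020). We take from it the problem, the assumption on performance curves, and the idea of forecasting with signed weights on the past.

Dynamic regret bounds for MDPs are usually stated in terms of the variation of the transitions and rewards (Cheung et al., 2020; Mao et al., 2021). Wei and Luo (2021) attain the optimal $K^{2/3}$ rate without knowing that variation. They note that the largest change in any policy's value is a natural measure of drift, but their results for MDPs use the parameters. Jin et al. (2023) likewise pay for the total deviation of the transitions from a fixed kernel. These bounds can be linear in $K$ when every performance curve is constant. With no restriction at all, regret can be exponential in the horizon (Tian et al., 2021; see also Kwon et al., 2021).

For bandits, Jia et al. (2023) showed that higher-order smoothness helps, and Suk (2024) attained the optimal rate adaptively for every $\beta$. Treating policies as arms extends these results to our setting, but with $A^S$ arms. General frameworks for constrained adversaries (Chen and Rakhlin, 2025; Liu et al., 2025) give statistical guarantees through optimization problems over model classes. Closeness of MDPs in our sense is related to value equivalence (Grimm et al., 2020), but it concerns only the start distribution. We know of no earlier polynomial-time algorithm with polynomial regret under our assumption.

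Several ingredients are borrowed.

- Exploration builds on policy search by dynamic programming (Bagnell et al., 2003) and layerwise policy covers (Misra et al., 2020). Its analysis adapts the truncation arguments of Golowich et al. (2022) and Mhammedi et al. (2023).
- The features use a product-of-errors correction, as in doubly robust estimation (Jiang and Li, 2016). Exploring first and then solving a linear bandit appears in Jun et al. (2019).
- Sampling only where a regression is uncertain goes back to Auer (2002).
- Randomized tests at several time scales are used by Auer et al. (2019), Wei and Luo (2021), and Zhang (2026).

## 5. Optimizing for the Future Efficiently

We first treat a single window of $n\le K$ episodes in which performance follows a known basis. There are three obstacles.

1. *How can the agent explore when the probability of reaching a state is unstable?*
2. *How can data from a few policies predict the performance of exponentially many others?*
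3. *How can the forecast be optimized while playing only good policies?*

### 5.1 Exploring with Unstable Dynamics

Fix an MDP $M$, a product class $\Pi'$, and a default policy $\pi_0\in\Pi'$. Define the *stake* at $s$ and two related quantities:

$$w(s)=\max_{\sigma\in\Pi',\ a,a'\in\mathcal A'(s)}\big[Q^\sigma(s,a)-Q^\sigma(s,a')\big],\qquad u_s(\pi)=w(s)d^\pi(s),\qquad u(s)=\max_{\pi\in\Pi'}u_s(\pi).$$

For the maximizing $(\sigma,a,a')$ we have $u_s(\pi)=J\langle\pi,s,a,\sigma\rangle-J\langle\pi,s,a',\sigma\rangle$. So $u_s$ is a performance difference, and it is stable even when $d^\pi(s)$ is not.

Data are collected in batches. Let $\Lambda=\log(8S^3AK^5)$ and $N=\lceil2\Lambda/\tau\rceil$. A *batch of precision $\tau$* on a list $Z$ of at most $2SA$ policies lasts $N|Z|$ episodes, and each episode uses a uniformly random entry of $Z$.

Consider an entry $z$ and an event of the form "visit $s$" or "visit $t$ and $s$". Let $\hat p$ be the number of episodes with entry $z$ and that event, divided by $N$. Let $\bar p$ be the probability of the event under $z$, averaged over the MDPs of the batch. By Bernstein's inequality and a union bound, with probability at least $1-K^{-4}/2$ all such frequencies in all completed batches satisfy

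$$|\hat p-\bar p|\le\sqrt{\tau\bar p}+\tau.\tag{2}$$

The lemmas below assume (2). For visits to $s$ we write $\hat d^z(s)$ and $\bar d^z(s)$.

**Lemma 1 (Visits measure stakes).** *Suppose every MDP in a batch is $\delta$-close to $M$. For each $s$ there is $\omega(s)\in[0,1]$ such that $|\omega(s)\bar d^\pi(s)-u_s(\pi)|\le2\delta$ for all $\pi\in\Pi'$.*

The factor $\omega(s)$ is unknown and changes from batch to batch. The following procedure therefore compares frequencies only within a batch.

> **Cover$(\Pi',\tau)$.** All batches have precision $\tau$. For each state $s$, in layer order:
> 1. Let $Z_s$ consist of $\pi_0$ and all $\langle\rho_t,t,a,\pi_0\rangle$ with $t<s$ and $a\in\mathcal A'(t)$. Set $\sigma=\pi_0$.
> 2. For each $t<s$, from later layers to earlier ones, run a batch on $Z_s$ and the policies $\langle\rho_t,t,a,\sigma\rangle$, $a\in\mathcal A'(t)$. Find the action $a$ whose policy has the largest $\hat d(s)$. Set $\sigma(t)=a$ only if this frequency exceeds that of action $\pi_0(t)$ by more than $\frac1{32S}\max_{z\in Z_s}\hat d^z(s)$.
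> 3. Run a batch on $Z_s\cup\{\sigma\}$. Let $\rho_s$ be the policy with the largest $\hat d(s)$.

**Lemma 2 (Cover).** *Let $\delta\le\tau\le1$, and suppose all MDPs encountered are $\delta$-close to $M$. Cover uses $O(S^3A\Lambda/\tau)$ episodes, plays only policies in $\Pi'$, and returns policies with*

$$u(s)\le2u_s(\rho_s)+10^7S^6\tau\qquad\text{for all }s.$$

*Proof.* See Appendix A for both lemmas.

### 5.2 Representing the Performance of Every Policy

Take $\Pi'=\Pi$, and label the actions so that $\pi_0$ always plays $0$. Run Cover$(\Pi,\tau)$ and put $\varepsilon=10^7S^6\tau$. Then run one more batch of precision $\tau$ on $\pi_0$ and all $z_{t,a}=\langle\rho_t,t,a,\pi_0\rangle$. From it compute:

- $m(t)=\hat d^{z_{t,0}}(t)+\varepsilon$;
- for $t<s$, the number $\hat E(t,a;s)$, which is the frequency of visiting both $t$ and $s$ under $z_{t,a}$ minus the same frequency under $z_{t,0}$.

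Add a root $\emptyset$ that precedes every state, with $m(\emptyset)=\infty$ and $\hat E(\emptyset,\cdot\,;s)=\hat d^{\pi_0}(s)$. The next procedure uses no further episodes. It predicts where a policy sends probability, starting from an origin $o$ that is a state or the root.

> **Trace$(\pi,o)$.** Set $\tilde\pi=\pi$. For each $s>o$, in layer order, compute
> $$f(s)=\hat E(o,\pi(o);s)+\sum_{o<t<s}y(t)\hat E(t,\pi(t);s).$$
> If $|f(s)|\le8\min\{m(o),m(s)\}$, *keep* $s$ and set $y(s)=f(s)/m(s)$. Otherwise *drop* $s$ and set $y(s)=0$ and $\tilde\pi(s)=0$. Return $(\tilde\pi,y)$.

To compute the features of $\pi$, let $(\tilde\pi,y)=\text{Trace}(\pi,\emptyset)$. Let $\alpha$ be the vector with entries $1$ and $y(t)\mathbb 1\{\pi(t)=a\}$ for all $(t,a)$.

For each state $s$, let $y_s$ be the coefficients returned by Trace$(\tilde\pi,s)$. Extend them by $y_s(s)=1$, and by zero at the other states not later than $s$. Let $\alpha_s$ have entries $y_s(t)\mathbb 1\{\tilde\pi(t)=a\}$. Define

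$$x(\pi)=\big(\alpha,\ (\alpha\otimes\alpha_s)_{s}\big).$$

This vector has at most $4S^3A^2$ entries, each of magnitude at most $64$.

**Lemma 3 (Features).** *Under the conditions of Lemma 2, including for the extra batch, there is $\theta$ with $\|\theta\|_\infty\le1/\tau$ such that*

$$\max_{\pi\in\Pi}\big|J_M(\pi)-\langle x(\pi),\theta\rangle\big|=O(S^{11}\tau).$$

*Proof.* See Appendix B.

The construction uses $\mathrm{poly}/\tau$ episodes and never looks at a reward.

### 5.3 Forecasting and Optimizing Future Performance

Let $\phi(k)\in\mathbb R^D$ be a known basis, and let $\delta\ge n^{-1/2}$ be known. Divide the window into blocks of $\lceil\sqrt n\rceil$ episodes, the last possibly shorter.

**Assumption 1 (Trend).** For all $\pi,\pi'$ there is $\xi$ with $|J_k(\pi)-J_k(\pi')-\langle\phi(k),\xi\rangle|\le\delta$ throughout the window.

**Assumption 2 (Slow change).** Any two MDPs in the same block are $\delta$-close.

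For polynomial bases, Assumption 2 follows from Assumption 1 after enlarging $\delta$ (Appendix D).

**Anchors.** Restrict $\phi$ to its span over the first episodes of the blocks, and change coordinates so that $\sum\phi(k)\phi(k)^\top=I$ over those episodes. Consider the block that starts at $k$. Let $\Gamma=n^{-2}I+\sum_i\phi(k_i)\phi(k_i)^\top$, where the $k_i$ are the first episodes of the earlier anchors. The block is an *anchor* if $\phi(k)^\top\Gamma^{-1}\phi(k)>1$.

Anchor $i$ is spent computing features $x_i$ as in Section 5.2. In any other block, define

$$\zeta_i=\phi(k_i)^\top\Gamma^{-1}\phi(k),\qquad X(\pi,\pi')=\big(\zeta_i\,(x_i(\pi)-x_i(\pi'))\big)_i,$$

with zeros in the positions of later anchors.

**Queries.** A single ridge regression, with Gram matrix $V$ and estimate $\hat\Theta$, is shared by all blocks. To estimate $J_k(\pi)-J_k(\pi')$ to accuracy $\eta$, let $X=X(\pi,\pi')$ and repeat the following while $W\|X\|_{V^{-1}}>\eta/2$:

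1. Play $\pi$ or $\pi'$ according to a fair coin.
2. Add $X$ to the regression. The response is twice the return, negated if $\pi'$ was played.

Then answer $\langle X,\hat\Theta\rangle$. The ridge parameter and the width $W$ are given in Appendix C.

**Pruning.** Queries are used to shrink the policy class.

> **Prune$(\Pi',\rho,\eta)$.** Set $\sigma=\pi_0$. For each $t$, from the last layer to the first, query an estimate $\hat g(t,a)$ of $J\langle\rho_t,t,a,\sigma\rangle-J\langle\rho_t,t,\pi_0(t),\sigma\rangle$ for each $a\in\mathcal A'(t)$. Set $\sigma(t)$ to a maximizer. Retain the actions with $\hat g(t,\sigma(t))-\hat g(t,a)\le7S\eta$. Return the product class of retained actions.

**Lemma 4 (Pruning).** *Suppose $u(s)\le2u_s(\rho_s)+\eta$ for all $s$, and every estimate has error at most $\eta$. Then the returned class contains a maximizer of $J_M$ over $\Pi'$, and all its members are within $24S^2\eta$ of that maximum.*

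*Proof.* See Appendix C.

### 5.4 Algorithm

The parameters $\tau$ and $\delta'$ below are both at most $\mathrm{poly}\cdot\delta$ and are specified in Appendix C. The end of a block interrupts whatever is running.

> **Algorithm 1: Augur on one window.** For each block:
> - If it is an anchor, compute features with precision $\tau$, then play arbitrarily.
> - Otherwise set $\Pi'=\Pi$ and $\eta=1/(48S^2)$. While $\eta\ge2\delta'$:
>   1. $\rho\leftarrow\text{Cover}\big(\Pi',\eta/(10^7S^6)\big)$;
>   2. $\Pi'\leftarrow\text{Prune}(\Pi',\rho,\eta)$;
>   3. $\eta\leftarrow\eta/2$.
>
>   Then play any member of $\Pi'$ until the block ends.

**Theorem 1 (One window).** *Algorithm 1 runs in polynomial time. Under Assumptions 1 and 2, with probability at least $1-K^{-4}$, its regret over the window is at most $\mathrm{poly}\cdot\delta n$.*

*Proof.* See Appendix C.

## 6. Understanding the Behavior of Augur

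Stable performance does not imply a stable model. Take $H=2$ and a hidden bit $b_k$. In the first layer, action $a\in\{0,1\}$ leads to state $a\oplus b_k$. In the second layer, state $s$ pays $\frac12\mathbb 1\{s\oplus b_k=a^*\}$. Every performance curve is constant, so $B=1$. If $b_k$ alternates, however, the parameters have variation of order $K$, and the averaged transitions and averaged rewards say nothing about $a^*$. This is why Trace follows the effect of an action on every later state, not just on the next one.

Augur treats exploration and evaluation differently. Exploration is cheap enough to repeat in every block. When all remaining policies are $g$-optimal, Cover needs $\mathrm{poly}/g$ episodes that cost about $g$ each. Evaluation to accuracy $n^{-1/2}$ needs about $n$ episodes, so it must be pooled across blocks, even though different blocks favor different policies.

The features make this pooling possible. An anchor lasts only $N\approx\sqrt n$ episodes, so an error of $1/\sqrt N$ would be too large, while the error $1/N$ of Lemma 3 is small enough. The weights $\zeta_i$, which may be negative, then carry the anchors' features into the future.

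## 7. Adapting to Unknown Trends

Let $\ell=\lceil\log_2K\rceil$ and $G=\ell+2$. Group the episodes into *rounds* of $G$ consecutive episodes, and play arbitrarily in any that are left over.

There are $G$ slots: one for a *leader*, and one for a *challenger* of each length $h=1,2,4,\dots,2^\ell$. In each round, every slot proposes a policy, and a uniformly random permutation then assigns the episodes to the slots. A slot with no active challenger copies the leader's policy, and its data are discarded.

A *learner* on an interval of $h$ rounds is a fresh copy of Algorithm 1. It uses the round index as time, the polynomials of degree less than $D$ as its basis, and $\delta=50D^2/\sqrt h$. Dyadic intervals of rounds are aligned with the first round. The threshold $C=\mathrm{poly}$ is fixed in Appendix D.

> **Algorithm 2: Augur.** Repeat the following *stage*.
> 1. Take the longest dyadic interval that starts at the current round and fits in the remaining time. Let $n$ be its length. Start a learner on it as the leader.
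> 2. Independently for each dyadic subinterval, of length $h$, start a challenger on it with probability $\sqrt{h/n}$.
> 3. For each challenger, sum its returns minus the leader's returns in the same rounds. Stop it once this sum exceeds $2C\sqrt h$ in absolute value. If the sum is positive at that point, raise an *alarm*.
> 4. Abort the stage once challengers of a single length have raised $6\ell$ alarms. Otherwise the stage ends with its interval.

**Theorem 2 (Lifelong regret).** *Algorithm 2 needs only the state and action sets, $K$, and $D$. It runs in time polynomial in $S,A,D,K$, and for every sequence of MDPs,*

$$\mathbb E[\mathrm{Reg}]\le\mathrm{poly}\cdot\sqrt{BK}.$$

Call a curve *$(\beta,L)$-smooth* if, on every interval of $n$ episodes, it is within $L(n/K)^\beta$ of a polynomial of degree at most $\beta$. By Taylor's theorem, this holds for $(\beta,L)$-Hölder functions of $k/K$.

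**Corollary 1 (Optimal rates).** *With $D=\ell+1$, the following bounds hold simultaneously.*

*(a) If all curves $k\mapsto J_k(\pi)-J_k(\pi')$ are $(\beta,L)$-smooth between $j$ common jump times, with $0<\beta\le\ell$, then*

$$\mathbb E[\mathrm{Reg}]\le\mathrm{poly}\cdot\Big(\sqrt{(j+1)K}+L^{\frac1{2\beta+1}}K^{\frac{\beta+1}{2\beta+1}}\Big).$$

*(b) With $\Delta=\sum_{k<K}\max_\pi|J_{k+1}(\pi)-J_k(\pi)|$,*

$$\mathbb E[\mathrm{Reg}]\le\mathrm{poly}\cdot\big(\sqrt K+\Delta^{1/3}K^{2/3}\big).$$

*Proof.* See Appendix D for both results.

Bandits are the case $S=H=1$. For two arms with $(\beta,L)$-Hölder gaps, every algorithm has worst-case regret $\Omega(\min\{K,\sqrt K+L^{1/(2\beta+1)}K^{(\beta+1)/(2\beta+1)}\})$ (Suk, 2024, Theorem 1). For a variation budget $1\le\Delta\le K/2$, it has worst-case regret $\Omega(\Delta^{1/3}K^{2/3})$ (Besbes et al., 2014). The exponents of $K$, $L$, and $\Delta$ are therefore optimal.

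## 8. Conclusion

In tabular MDPs, smooth performance curves suffice for optimal-rate lifelong learning in polynomial time. Neither a stable model nor importance sampling is needed.

The best dependence on the number of states remains open. So does the extension to function approximation, where Lemma 1 would need a substitute. Environments whose drift responds to the agent's actions would also require a different notion of regret.

## References

- Abbasi-Yadkori, Y., Pál, D., and Szepesvári, C. (2011). Improved algorithms for linear stochastic bandits. *NeurIPS*.
- Auer, P. (2002). Using confidence bounds for exploitation-exploration trade-offs. *JMLR*.
- Auer, P., Gajane, P., and Ortner, R. (2019). Adaptively tracking the best bandit arm with an unknown number of distribution changes. *COLT*.
- Bagnell, J. A., Kakade, S., Ng, A., and Schneider, J. (2003). Policy search by dynamic programming. *NeurIPS*.
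- Besbes, O., Gur, Y., and Zeevi, A. (2014). Stochastic multi-armed-bandit problem with non-stationary rewards. *NeurIPS*.
- Chandak, Y., Theocharous, G., Shankar, S., White, M., Mahadevan, S., and Thomas, P. S. (2020). Optimizing for the future in non-stationary MDPs. *ICML*.
- Chen, F. and Rakhlin, A. (2025). Decision making in changing environments: Robustness, query-based learning, and differential privacy. arXiv:2501.14928.
- Cheung, W. C., Simchi-Levi, D., and Zhu, R. (2020). Reinforcement learning for non-stationary Markov decision processes: The blessing of (more) optimism. *ICML*.
- Golowich, N., Moitra, A., and Rohatgi, D. (2022). Learning in observable POMDPs, without computationally intractable oracles. *NeurIPS*.
- Grimm, C., Barreto, A., Singh, S., and Silver, D. (2020). The value equivalence principle for model-based reinforcement learning. *NeurIPS*.
- Jia, S., Xie, Q., Kallus, N., and Frazier, P. (2023). Smooth non-stationary bandits. arXiv:2301.12366.
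- Jiang, N. and Li, L. (2016). Doubly robust off-policy value evaluation for reinforcement learning. *ICML*.
- Jin, T., Liu, J., Rouyer, C., Chang, W., Wei, C.-Y., and Luo, H. (2023). No-regret online reinforcement learning with adversarial losses and transitions. arXiv:2305.17380.
- Jun, K.-S., Willett, R., Wright, S., and Nowak, R. (2019). Bilinear bandits with low-rank structure. *ICML*.
- Kakade, S. and Langford, J. (2002). Approximately optimal approximate reinforcement learning. *ICML*.
- Kwon, J., Efroni, Y., Caramanis, C., and Mannor, S. (2021). RL for latent MDPs: Regret guarantees and a lower bound. *NeurIPS*.
- Liu, H., Wei, C.-Y., and Zimmert, J. (2025). Decision making in hybrid environments: A model aggregation approach. arXiv:2502.05974.
- Mao, W., Zhang, K., Zhu, R., Simchi-Levi, D., and Başar, T. (2021). Near-optimal model-free reinforcement learning in non-stationary episodic MDPs. *ICML*.
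- Mhammedi, Z., Foster, D., and Rakhlin, A. (2023). Representation learning with multi-step inverse kinematics. *ICML*.
- Misra, D., Henaff, M., Krishnamurthy, A., and Langford, J. (2020). Kinematic state abstraction and provably efficient rich-observation reinforcement learning. *ICML*.
- Suk, J. (2024). Adaptive smooth non-stationary bandits. arXiv:2407.08654.
- Tian, Y., Wang, Y., Yu, T., and Sra, S. (2021). Online learning in unknown Markov games. *ICML*.
- Wei, C.-Y. and Luo, H. (2021). Non-stationary reinforcement learning without prior knowledge: An optimal black-box approach. *COLT*.
- Zhang, M. (2026). Toward optimal switching regret for multi-armed bandits with oblivious adversary. arXiv:2609.13547.

# Supplementary Material

## A. Proofs for Exploration

The function $u_s$ is the performance for a reward $w(s)$ paid on arrival at $s$, so (1) applies to it. Let $Q^\sigma_{u_s}$ be the corresponding action values.

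**Property 1 (Sensitivity).** *For $\sigma\in\Pi'$ and $a,a'\in\mathcal A'(t)$, the number $\chi=|Q^\sigma_{u_s}(t,a)-Q^\sigma_{u_s}(t,a')|$ satisfies $\chi\le2w(t)$, and $d^\pi(t)\chi\le u(s)$ for all $\pi\in\Pi'$.*

*Proof.* Unless $t<s$, we have $\chi=0$. If $t<s$, let $(\sigma^*,a_1,a_2)$ attain $w(s)$, and put $\sigma_i=\langle\sigma,s,a_i,\sigma^*\rangle$. Then $Q^\sigma_{u_s}(t,\cdot)=Q^{\sigma_1}(t,\cdot)-Q^{\sigma_2}(t,\cdot)$, which gives the first bound. For the second, $d^\pi(t)\chi$ is the distance between two values of $u_s$, both in $[0,u(s)]$. ∎

**Proof of Lemma 1.** Let $(\sigma,a,a')$ attain $w(s)$. Put $w_i=Q_i^\sigma(s,a)-Q_i^\sigma(s,a')\le1$ for the $i$-th MDP of the batch. Closeness gives

$$|w_id_i^\pi(s)-u_s(\pi)|\le\delta\qquad\text{for all }\pi\in\Pi'.$$

If $u(s)\le2\delta$, take $\omega(s)=0$. Otherwise, choosing $\pi$ to attain $u(s)$ shows that every $w_i$ is positive. Divide by $w_i$, average over $i$, and let $\omega(s)$ be the harmonic mean of the $w_i$. ∎

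**Proof of Lemma 2.** There are at most $S^2$ batches, each on at most $2SA$ policies from $\Pi'$. This gives the number of episodes.

*Frozen states.* Put $\lambda=3\cdot10^6S^5\tau$. For the analysis only, define frozen states in layer order as follows. Let $\tilde u(s)$ be the maximum of $u_s$ over the policies in $\Pi'$ that agree with $\pi_0$ at all earlier frozen states. Call $s$ *frozen* if $\tilde u(s)<\lambda$. Let $\tilde\Pi$ consist of the policies in $\Pi'$ that agree with $\pi_0$ at every frozen state.

Given $\pi\in\Pi'$, reset its actions at frozen states to obtain $\pi'\in\tilde\Pi$. By (1) and Property 1, $|u_s(\pi')-u_s(\pi)|\le\sum_{t\text{ frozen}}2u_t(\pi')\le2S\lambda$. Hence

$$u(s)\le\tilde u(s)+2S\lambda.\tag{3}$$

It remains to show that $u_s(\rho_s)\ge\tilde u(s)/2$ whenever $s$ is not frozen. Together with (3), this gives $u(s)\le2u_s(\rho_s)+3S\lambda$ at every state.

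We use induction over layers. Fix an unfrozen $s$, and let $\pi\in\tilde\Pi$ attain $\tilde u(s)$. The induction hypothesis gives $d^\pi(t)\le2d^{\rho_t}(t)$ at every unfrozen $t<s$.

*The threshold is well calibrated.* Let $u_0=\max_{z\in Z_s}u_s(z)$. Apply (1) to $u_s(\pi)-u_s(\pi_0)$. Frozen states contribute nothing. An unfrozen $t$ contributes at most

$$2d^{\rho_t}(t)Q^{\pi_0}_{u_s}(t,\pi(t))\le2u_s\langle\rho_t,t,\pi(t),\pi_0\rangle\le2u_0.$$

Thus $\tilde u(s)\le3Su_0$.

By (2) and Lemma 1, in every batch and for every policy $z$ in it,

$$|\omega(s)\hat d^z(s)-u_s(z)|\le3\tau+\sqrt{\tau(u(s)+2\tau)}\le5\sqrt{\tau u(s)}=:e.$$

By (3), $u(s)\le3S\tilde u(s)$. Since $\tilde u(s)\ge\lambda$,

$$e\le\frac{\tilde u(s)}{200S^2}\le\frac{u_0}{66S}.$$

In particular $\omega(s)>0$. After multiplication by $\omega(s)$, the threshold in step 2 lies between $(u_0-e)/(32S)\ge2e$ and $(u_0+e)/(32S)$.

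*The sweep succeeds.* When $t$ is processed, $\sigma$ is already final on later layers. The bounds on the threshold have two consequences:

- Any change of $\sigma(t)$ strictly increases $Q_{u_s}^\sigma(t,\sigma(t))$.
- For every $a\in\mathcal A'(t)$,
$$d^{\rho_t}(t)\big[Q^\sigma_{u_s}(t,a)-Q^\sigma_{u_s}(t,\sigma(t))\big]\le2e+\frac{u_0+e}{32S}\le\frac{u_0}{16S}.$$

Apply (1) to $u_s(\pi)-u_s(\sigma)$. By the first consequence, frozen states contribute at most zero. By the second, each other state contributes at most $u_0/(8S)$. Therefore $u_s(\sigma)\ge\tilde u(s)-u_0/8$, and so $\max\{u_s(\sigma),u_0\}\ge\frac89\tilde u(s)$. Step 3 loses at most $2e$, which leaves $u_s(\rho_s)\ge\tilde u(s)/2$. ∎

## B. Proof of the Feature Lemma

Here $\lesssim$ hides absolute constants. No step is an induction over layers, so the constants do not compound.

Let $\omega$ be given by Lemma 1 for the extra batch. Define

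$$v(s)=u_s(\rho_s),\qquad U(s)=\omega(s)m(s)+\varepsilon,\qquad E(t,a;s)=u_s(z_{t,a})-u_s(z_{t,0}),$$

and $E(\emptyset,\cdot\,;s)=u_s(\pi_0)$. Note that $\delta\le\tau\le\varepsilon\le m(s)$.

**Step 1: Measurement errors.** By (2), $\bar d^{\rho_s}(s)\le3m(s)$ and $m(s)\le\frac32\bar d^{\rho_s}(s)+\frac52\varepsilon$. Combining these with (2) and Lemmas 1 and 2 gives

$$u(s)\le7U(s),\qquad U(s)\le2v(s)+7\varepsilon,\qquad|\omega(s)m(s)-v(s)|\lesssim\omega(s)\sqrt{\varepsilon m(s)}+\varepsilon.\tag{4}$$

The policies $z_{t,a}$ and $z_{t,0}$ differ only at $t$. So $\hat E(t,a;s)$ has mean $\bar d^{z_{t,a}}(s)-\bar d^{z_{t,0}}(s)$. Each of the two frequencies that define it has a mean $\bar p$ with $\bar p\le3m(t)$ and $\omega(s)\bar p\le u(s)+2\varepsilon\le9U(s)$. Hence

$$|\omega(s)\hat E(t,a;s)-E(t,a;s)|\lesssim\omega(s)\sqrt{\varepsilon\min\{m(t),m(s)\}}+\varepsilon.\tag{5}$$

The same argument gives (5) for $t=\emptyset$.

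**Step 2: An exact identity.** Fix a run $(\tilde\pi,y)=\text{Trace}(\pi,o)$. Let $\Phi$ be $J$ or one of the functions $u_s$. For a policy $\sigma$, define

$$\Phi_\emptyset(\sigma)=\Phi(\sigma),\qquad\Phi_o(\sigma)=\Phi\langle\rho_o,o,\sigma(o),\sigma\rangle-\Phi\langle\rho_o,o,0,\sigma\rangle\quad\text{if }o\text{ is a state}.$$

Let $\partial_\emptyset\Phi=\Phi(\pi_0)$ and $\partial_t\Phi=\Phi(z_{t,\pi(t)})-\Phi(z_{t,0})$. Define the linear prediction and the residuals by

$$\hat\Phi=\partial_o\Phi+\sum_{t>o}y(t)\,\partial_t\Phi,\qquad r(s)=\hat u_s-y(s)v(s).$$

Explicitly, $\hat u_s=E(o,\pi(o);s)+\sum_{o<t<s}y(t)E(t,\pi(t);s)$. Finally, let

$$\gamma_\Phi(t)=\frac{Q^{\tilde\pi}_\Phi(t,\tilde\pi(t))-Q^{\tilde\pi}_\Phi(t,0)}{w(t)}.$$

If $w(t)=0$ the numerator vanishes, and we set $\gamma_\Phi(t)=0$. Also $\gamma_\Phi(t)=0$ at dropped states. We have $|\gamma_J|\le1$, and Property 1 gives

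$$|\gamma_{u_s}(t)|\le2,\qquad u(t)|\gamma_{u_s}(t)|\le u(s).\tag{6}$$

Apply (1), with reference policy $\tilde\pi$, to $\pi_0$ and to the policies $z_{t,a}$. If $t$ is kept, or if $t$ is a state and equals $o$, this gives the first equation below. The second comes from $\pi_0$.

$$\partial_t\Phi=v(t)\gamma_\Phi(t)-\sum_{s>t}E(t,\pi(t);s)\gamma_\Phi(s),\qquad\partial_\emptyset\Phi=\Phi(\tilde\pi)-\sum_su_s(\pi_0)\gamma_\Phi(s).$$

When $o$ is a state, $v(o)\gamma_\Phi(o)=\Phi_o(\tilde\pi)$. Summing with weights $y(t)$ yields

$$\Phi_o(\tilde\pi)=\hat\Phi+\sum_{t>o,\ t\text{ kept}}r(t)\gamma_\Phi(t).\tag{7}$$

**Step 3: Residuals are small.** Put $c(s)=\min\{m(o),m(s)\}$ and $e(s)=\omega(s)\sqrt{\varepsilon c(s)}+\varepsilon$. By construction, $|y(t)|\le8\min\{1,m(o)/m(t)\}$. Therefore

$$|y(t)|\sqrt{\min\{m(t),m(s)\}}\le8\sqrt{c(s)}.$$

At a kept state, $f(s)=y(s)m(s)$. So (5) and (4) give

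$$|\hat u_s-\omega(s)f(s)|\lesssim Se(s)\ \text{ for all }s>o,\qquad|r(s)|\lesssim Se(s)\ \text{ for kept }s.\tag{8}$$

**Step 4: Dropped states matter little.** Let $F(s)=(u_s)_o(\tilde\pi)$. By (4), $|F(s)|\le u(s)\le7U(s)$. If $o$ is a state, the two policies that define $F(s)$ differ only at $o$, so Lemma 1 also gives $|F(s)|\le3\omega(s)m(o)+4\varepsilon$. In all cases,

$$|F(s)|\le7\big(\omega(s)c(s)+\varepsilon\big).$$

If $s$ is dropped, then $8\omega(s)c(s)\le\omega(s)|f(s)|\le|F(s)|+|\omega(s)f(s)-F(s)|$. Now use (7) with $\Phi=u_s$, together with (8). For every dropped $s$,

$$|F(s)|\lesssim\omega(s)c(s)+\varepsilon\lesssim Se(s)+S\sum_{t>o}e(t)|\gamma_{u_s}(t)|.\tag{9}$$

Moreover, (1) with reference policy $\pi$ shows that

$$|J_o(\pi)-J_o(\tilde\pi)|\le\sum_{s\text{ dropped}}|F(s)|.\tag{10}$$

*If $o$ is a state,* then $e(t)\lesssim\sqrt{\varepsilon m(o)}$ for all $t$. Equations (6) to (10) give

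$$|J_o(\pi)-\hat J|\lesssim S^3\sqrt{\varepsilon m(o)}.\tag{11}$$

*If $o$ is the root,* then $e(t)\lesssim\sqrt{\varepsilon U(t)}$. By (4) and (6), $|\gamma_{u_s}(t)|\lesssim\min\{1,U(s)/U(t)\}$. Thus (9) gives $U(s)\lesssim S^2\sqrt{\varepsilon U(s)}$, that is, $U(s)\lesssim S^4\varepsilon$ at every dropped state. By (10),

$$|J(\pi)-J(\tilde\pi)|\lesssim S^5\varepsilon.\tag{12}$$

**Step 5: The product of two errors.** Take the run from the root and use (7) with $\Phi=J$. Observe that $v(s)\gamma_J(s)=J_s(\tilde\pi)$. Let $\hat J_s$ be the linear prediction of this quantity from Trace$(\tilde\pi,s)$. If $s$ was dropped in the run from the root, then $\tilde\pi(s)=0$ and $\hat J_s=0$.

Call $s$ *significant* if $v(s)\ge\sqrt{\varepsilon m(s)}$. This does not depend on $\pi$. Consider a kept state $s$.

- If $s$ is not significant, (4) gives $\omega(s)m(s)\lesssim\sqrt{\varepsilon m(s)}$. Then $e(s)\lesssim\varepsilon$, and $|r(s)\gamma_J(s)|\lesssim S\varepsilon$.
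- If $s$ is significant, then $v(s)\ge\varepsilon$, and (4) gives $\omega(s)m(s)\lesssim v(s)$. Hence $e(s)\lesssim v(s)\sqrt{\varepsilon/m(s)}$. By (8) and (11),
$$|r(s)|\,\Big|\gamma_J(s)-\frac{\hat J_s}{v(s)}\Big|\lesssim Sv(s)\sqrt{\frac{\varepsilon}{m(s)}}\cdot\frac{S^3\sqrt{\varepsilon m(s)}}{v(s)}=S^4\varepsilon.$$

Combining these bounds with (7) and (12),

$$\Big|J(\pi)-\hat J-\sum_{s\text{ significant}}\frac{r(s)\hat J_s}{v(s)}\Big|\lesssim S^5\varepsilon.$$

Both $\hat J$ and $r(s)$ are linear in $\alpha$, and $\hat J_s$ is linear in $\alpha_s$. All the coefficients lie in $[-1,1]$ and do not depend on $\pi$. Since $1/v(s)\le1/\tau$ at significant states, the approximation equals $\langle x(\pi),\theta\rangle$ for a fixed $\theta$ with $\|\theta\|_\infty\le1/\tau$. Finally, $S^5\varepsilon=O(S^{11}\tau)$. ∎

## C. Regret on One Window

**Proof of Lemma 4.** The hypothesis on $\rho$ implies

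$$d^\pi(t)\chi\le2d^{\rho_t}(t)\chi+\eta\qquad\text{for }\pi\in\Pi'\text{ and }0\le\chi\le w(t).\tag{13}$$

The choice of $\sigma(t)$ gives $d^{\rho_t}(t)[Q^\sigma(t,a)-Q^\sigma(t,\sigma(t))]\le2\eta$ for all $a\in\mathcal A'(t)$. By (13),

$$d^\pi(t)\big[Q^\sigma(t,a)-Q^\sigma(t,\sigma(t))\big]_+\le5\eta\qquad\text{for all }\pi\in\Pi'.\tag{14}$$

By (1), $\sigma$ is within $5S\eta$ of the maximum over $\Pi'$.

Let $\pi^*\in\Pi'$ be optimal within $\Pi'$ from every state, and let $a=\pi^*(t)$. Then

$$d^{\rho_t}(t)\big[Q^\sigma(t,\sigma(t))-Q^\sigma(t,a)\big]\le d^{\rho_t}(t)\big[Q^{\pi^*}(t,a)-Q^\sigma(t,a)\big]\le5S\eta.$$

For the last step, apply (1) starting from $(t,a)$, and use (14) with $\pi=\langle\rho_t,t,a,\pi^*\rangle$. The estimated loss of $a$ is thus at most $7S\eta$, so $\pi^*$ is retained.

Every retained action has true loss at most $9S\eta$ under $\rho_t$. By (13) and (1), every retained policy is within $19S^2\eta$ of $\sigma$. Adding $5S\eta$ proves the lemma. ∎

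**Proof of Theorem 1.**

*Anchors.* Each anchor at least doubles $\det\Gamma$, and $\Gamma\preceq(1+n^{-2})I$. So there are at most $p=\lceil D\log_2(1+n^2)\rceil$ anchors, and they cost $O(p\sqrt n)$ regret. The vectors $X$ have dimension at most $d=4pS^3A^2$.

Set $\tau=\max\{\delta,\ c_1S^3A\Lambda/\sqrt n\}$, where the constant $c_1$ is large enough that the procedure of Section 5.2 fits in a full block. Then $\tau\le\mathrm{poly}\cdot\delta$. If $\tau>1$ the claimed bound is trivial, so assume $\tau\le1$. Lemma 3, with $M=M_{k_i}$, gives a vector $\theta_i$ for each completed anchor. Let $\Theta$ be their concatenation, padded with zeros.

*Forecasts are nearly linear.* Consider a block that starts at $k$ and is not an anchor. We have

$$\|\zeta\|_2^2+n^{-2}\|\Gamma^{-1}\phi(k)\|_2^2=\phi(k)^\top\Gamma^{-1}\phi(k)\le1,\qquad\phi(k)-\sum_i\zeta_i\phi(k_i)=n^{-2}\Gamma^{-1}\phi(k).$$

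So $\|\zeta\|_1\le\sqrt p$, and the last vector has norm at most $1/n$. In the chosen coordinates, each $\xi$ from Assumption 1 satisfies $\|\xi\|_2^2=\sum\langle\phi(\cdot),\xi\rangle^2\le4n$, where the sum is over first episodes of blocks.

Combine these facts with Assumptions 1 and 2 and Lemma 3. For every episode $k'$ in the block and all $\pi,\pi'$,

$$\big|J_{k'}(\pi)-J_{k'}(\pi')-\langle X(\pi,\pi'),\Theta\rangle\big|\le\delta':=c_2\sqrt p\,S^{11}\tau.\tag{15}$$

Here $c_2$ is an absolute constant, which we take to be at least $10^7$.

*Queries are accurate.* Use the initial Gram matrix $V_0=(\tau^2/d)I$, so that $\|\Theta\|_{V_0}\le1$. Let $\nu_i$ be the $i$-th response minus its conditional mean. Responses lie in $[-2,2]$, and each $X_i$ is chosen before its episode. Abbasi-Yadkori et al. (2011, Theorem 1 and Lemma 11) show that, with probability at least $1-K^{-4}/2$, at all times

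$$\Big\|\sum_iX_i\nu_i\Big\|_{V^{-1}}^2\le4\log\frac{4K^8\det V}{\det V_0},\qquad\sum_i\min\{1,\|X_i\|^2_{V_{i-1}^{-1}}\}\le2\log\frac{\det V}{\det V_0}.\tag{16}$$

Both right-hand sides are at most $\Xi=c_3d\log(2dK)$ for an absolute constant $c_3$. Neither statement involves $\Theta$, so its dependence on later anchors is harmless.

The conditional mean of a response is the performance difference in (15). The approximation errors there contribute at most $\delta'\sqrt n$ in the $V^{-1}$ norm. Hence

$$\|\hat\Theta-\Theta\|_V\le W:=1+\delta'\sqrt n+\sqrt\Xi\le\mathrm{poly}\cdot\delta\sqrt n.$$

Every completed query therefore has error at most $\eta/2+\delta'\le\eta$.

*Regret.* Within the block, apply Lemmas 2 and 4 with $M=M_k$. The precision passed to Cover is at least $\delta$, because $\eta\ge2\delta'$. By induction, at accuracy $\eta$ the class $\Pi'$ contains an optimal policy of $M_k$, and all its members are $48S^2\eta$-optimal for $M_k$. Every policy played at that accuracy lies in $\Pi'$. By Assumption 2, its regret is at most $48S^2\eta+\delta\le96S^2\eta$. There are three kinds of episodes.

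- *Cover.* Each call uses $O(S^9A\Lambda/\eta)$ episodes, so it costs $O(S^{11}A\Lambda)$. There are $O(\log K)$ calls per block and $O(\sqrt n)$ blocks. The total is $\mathrm{poly}\cdot\sqrt n$.
- *Queries.* A query episode occurs only if $\eta<2W\|X\|_{V^{-1}}$. So it costs at most $192S^2W\min\{1,\|X\|_{V^{-1}}\}$. By (16) and Cauchy–Schwarz, the total is at most $192S^2W\sqrt{n\Xi}\le\mathrm{poly}\cdot\delta n$.
- *After the loop.* Each episode costs $O(S^2\delta')$.

Since $\sqrt n\le\delta n$, the regret bound follows. Every computation is either a loop of polynomial length or linear algebra in polynomial dimension, so the running time is polynomial. ∎

## D. Adaptation and Rates

**Proof of Theorem 2.** Let $R_i(\pi)\in[0,1]$ be the average of $J_k^*-J_k(\pi)$ over the episodes of round $i$. The *loss* of a learner on a set of rounds is the sum of $R_i$ at its proposals. Fix a partition into $B$ regular intervals. Call a dyadic interval of rounds *valid* if it is a single round or if all its episodes lie in one member of the partition.

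*Learners succeed on valid intervals.* Consider a valid interval of $h$ rounds, with $\delta=50D^2/\sqrt h$. If $\delta\ge1$, the loss is trivially at most $\delta h$.

Otherwise, each performance difference is within $h^{-1/2}$ of a polynomial $q$ of degree less than $D$ on the $hG$ episodes. In particular $|q|\le2$ at those episodes. Markov's inequality for polynomials gives $\max|q'|\le\frac{2D^2}{hG-1}\max|q|$ on the real interval they span. Since $hG-1\ge2D^2$, we get $\max|q|\le2+\frac12\max|q|$. Hence $|q'|\le16D^2/(hG)$.

It follows that, whatever the permutations are, the learner's MDPs satisfy Assumptions 1 and 2 with this $\delta$. Any two MDPs in the same round are also $\delta$-close. Condition on the permutations and apply Theorem 1. For a suitable $C=\mathrm{poly}\ge1$, the learner's loss is at most $C\sqrt h$ with probability at least $1-K^{-4}$.

*The tests are accurate.* Proposals are made before the permutation is drawn. So each increment of a challenger's sum lies in $[-1,1]$ and has conditional mean $R_i(\text{leader})-R_i(\text{challenger})$. Enlarge $C$ if necessary. By the Azuma–Hoeffding inequality, with probability at least $1-K^{-4}$ the sum stays within $C\sqrt h$ of the sum of these means.

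Condition on these events for all learners. Their failure contributes $O(1)$ to the expected regret. They have three consequences.

1. A challenger's loss while it is active exceeds the leader's by at most $4C\sqrt h$.
2. An alarm implies that the leader's loss on the challenger's interval exceeds $C\sqrt h$.
3. Call an interval of length $h$ *heavy* if the leader's loss on it exceeds $4C\sqrt h$. A challenger on a valid heavy interval raises an alarm by the end of that interval, unless the stage ends first. Indeed, its sum never falls below $-2C\sqrt h$, and it would end above $2C\sqrt h$.

For the analysis, continue each leader to the end of its interval. The leader uses only its own slot, so its run is independent of the coins that start challengers.

*Valid stages are not aborted.* In a valid stage of length $n$, fewer than $\sqrt{n/h}$ dyadic intervals of length $h$ have leader loss above $C\sqrt h$. Given the leader's run, the number of them that receive a challenger is binomial with mean below $1$. It reaches $6\ell$ with probability at most $2^{-6\ell}\le K^{-6}$. By consequence 2, we may assume that no valid stage is aborted, at a further cost of $O(1)$.

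*The cost of one stage.* Split the elapsed part of a stage into as few intervals as possible, say $b$, each of which is a single round or lies in one member of the partition. Decompose each into dyadic intervals, with at most two of each length. All of these are valid, and the square roots of their lengths sum to at most $7\sqrt{bn}$.

Recursively halve the heavy ones, noting that single rounds are never heavy. Let $N_h$ be the number of valid heavy dyadic intervals of length $h$ in the elapsed part. Then the leader's loss is at most

$$4C\Big(7\sqrt{bn}+\sum_hN_h\sqrt{2h}\Big).$$

By consequence 3, at most $6\ell$ of these $N_h$ intervals received a challenger. List all valid heavy intervals of length $h$ in time order. This list is determined by the leader's run, and each of its entries receives a challenger independently with probability $\sqrt{h/n}$. So $N_h$ is at most the waiting time for the $(6\ell+1)$-th success, which has mean $(6\ell+1)\sqrt{n/h}$.

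By consequence 1, challengers add at most $\sum_h\sqrt{n/h}\cdot4C\sqrt h=O(C\ell\sqrt n)$ in expectation. The expected regret of a round is the sum of $R_i$ over its $G$ slots. The stage therefore costs $O(GC\ell^2)\,\mathbb E\sqrt{bn}$ in expectation.

*Summing over stages.* No dyadic interval is used by two stages. At each length, fewer than $B$ dyadic intervals are not valid, so there are at most $B\ell$ aborts. Between aborts there are at most $2(\ell+1)$ stages. Hence $\sum b=O(B\ell^2)$.

Stages of equal length have disjoint intervals, so $\sum n\le(\ell+1)K$. By Cauchy–Schwarz,

$$\sum\sqrt{bn}=O\big(\ell^{3/2}\sqrt{BK}\big).$$

The leftover episodes cost at most $G$. At most $G$ learners run at any time, so the running time is polynomial. ∎

**Proof of Corollary 1.** (a) An interval that contains no jump is regular if its length $n$ satisfies $L(n/K)^\beta\le n^{-1/2}$. Single episodes are always regular. Hence $B\le j+1+2(L^2K)^{1/(2\beta+1)}$.

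(b) If $\Delta\ge K$, the bound is trivial. Otherwise put $n=\min\{K,\lceil(K/\Delta)^{2/3}\rceil\}$. Cut the episodes into intervals of length at most $n$. Cut again whenever the accumulated change $\sum_k\max_\pi|J_{k+1}(\pi)-J_k(\pi)|$ within an interval would exceed $\frac12n^{-1/2}$. Each resulting interval is regular, with constant polynomials. Hence $B\le1+K/n+2\Delta\sqrt n=O(1+\Delta^{2/3}K^{1/3})$.

Theorem 2 now gives both bounds. ∎
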